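# Nearly Tight Iteration Bounds for Well-Conditioned Least Squares Covariance Matrix Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

The smoothing Newton method of Gao and Sun converges quadratically on nondegenerate least squares covariance matrix problems. We ask how many iterations it, or any other method, needs to reach accuracy $2^{-L}$ on problems of order $n$ with $q\le n^2$ inequality constraints, when the conditioning is bounded by a constant and a nearby starting point is given. Up to logarithmic factors, the answer is $\min\{n+q,L\}$, whatever the number of equality constraints. The lower bound holds for all methods that are built from spectral decompositions, linear solves and other algebraic operations of polynomial size, and that tolerate arbitrary exponentially small rounding errors. It rests on well-conditioned correlation matrix problems with $2^{\Omega(n^2)}$ active sets along a line of data. A safeguarded Newton method gives the upper bound. For the smoothing Newton method in exact arithmetic with exact linear solves, we prove a lower bound $\Omega(n^2/\log n)$ at $L=O(n^2)$. With Gao and Sun's parameter values, we also prove that one equality constraint can force $\Omega(n\log L)$ iterations when $n^2\le L\le 2^{n/20}$.

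**Key words:** covariance matrix, smoothing Newton method, iteration complexity, lower bound.

**AMS subject classifications:** 90C22, 90C60, 49M15, 65Y20

## 1 Introduction

Our subject is the number of iterations needed to solve the least squares covariance matrix (LSCM) problem

$$\begin{array}{ll}\min & \frac12\|X-C\|^2\\ \text{s.t.} & \langle A_i,X\rangle=b_i,\quad i=1,\dots,p,\\ & \langle A_i,X\rangle\ge b_i,\quad i=p+1,\dots,m,\\ & X\in\mathcal S^n_+ .\end{array}\tag{1}$$

Here $C$ and the $A_i$ belong to the space $\mathcal S^n$ of symmetric matrices of order $n$, $\mathcal S^n_+$ is the positive semidefinite cone, and $\|\cdot\|$ is the Frobenius norm. We write $q:=m-p$ and $d:=n+q$. If the only constraints besides $X\succeq0$ are $X_{ii}=1$, then (1) is the nearest correlation matrix problem of Higham [9].

Malick [11] and Boyd and Xiao [4] solved the dual of (1) by quasi-Newton and projected gradient methods. Qi and Sun [16] gave a quadratically convergent Newton method for the nearest correlation matrix. Gao and Sun [7] singled out the inequality constraints as the remaining obstacle. They handled them by a smoothing Newton method, which converges quadratically under constraint nondegeneracy and took at most 25 iterations in their experiments.

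These convergence theorems are asymptotic and concern one problem at a time. On a well-conditioned problem the projected gradient method reaches accuracy $2^{-L}$ in $O(L)$ iterations, uniformly in the dimensions. One might hope that a better smoothing function, line search or linear solver would give a uniform bound close to $O(\log L)$. Is that possible, and do inequalities really cost more than equalities?

We answer both questions for *regular* problems (Definition 2.2). These satisfy the Slater condition, have uniformly well-conditioned Newton matrices in a ball of constant radius around the dual solution, and come with a starting point in that ball.

1. Every method made of algebraic operations of size polynomial in $n+L$ needs $\Omega(\min\{d,L\}/\log(n+L))$ rounds, provided that it tolerates arbitrary rounding errors at its working precision (Theorem 4.4). A spectral decomposition or a linear solve counts as one round. The hard problems only fix the diagonal and require some entries to be zero or nonnegative.
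2. A safeguarded Newton method needs only $O(d\log(1+L/d))$ iterations (Theorem 5.2). The bound involves neither $p$ nor any complementarity gap.
3. In exact arithmetic with exact linear solves, the method of [7] can need $\Omega(n^2/\log n)$ iterations at $L=O(n^2)$ (Theorem 6.1). With the parameter values of [7], one equality constraint can force $\Omega(n\log L)$ iterations for $n^2\le L\le2^{n/20}$ (Theorem 6.2). The same example shows that the bound in 2 is sharp for the safeguarded method in this range.

At $L=n^2$, for instance, $O(n\log n)$ iterations suffice with any number of equalities, whereas inequalities can force $\Omega(n^2/\log n)$ rounds.

Several lines of earlier work are close. Exponentially long solution paths are known for linear programs [13], support vector machines [8] and the Lasso [10]. Those constructions do not come with a bounded condition number, which is the point of Section 3. The idea of turning such a path into a bound on parallel time is Mulmuley's [12]; see also [15]. His argument obtains order $\sqrt k$ steps of exact arithmetic from $2^k$ pieces. We obtain nearly $k$ steps and allow eigenvalue computations, but we need rounding errors, so the models are not comparable. To keep degrees from growing we use Yomdin's analytic parametrization and his device of repeating it at each step of an iteration [19].

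Dussault, Frappier and Gilbert [6] proved a linear lower bound for one globalized Newton method for linear complementarity problems. Oracle bounds for second-order methods [1] hide the objective from the method, whereas here all data are known. We know of no published lower bound of the present kind for (1).

Section 2 collects facts about the dual problem. Section 3 constructs the hard problems, and Section 4 proves the general lower bound. Section 5 proves the upper bound. Section 6 treats the smoothing Newton method, and Section 7 concludes.

## 2 Preliminaries on the dual problem

Logarithms are to base 2, $\|\cdot\|_2$ is the spectral norm, and $t^\pm:=\max\{\pm t,0\}$. Let $\Pi$ be the projection onto $\mathcal S^n_+$, and put

$$\mathcal AX:=(\langle A_i,X\rangle)_{i=1}^m,\qquad Q^+:=\mathbb R^p\times\mathbb R^q_+,\qquad Z(y):=C+\mathcal A^*y .$$

The dual of (1) minimizes $\theta(y):=\frac12\|\Pi(Z(y))\|^2-\langle b,y\rangle$ over $Q^+$, and $\nabla\theta(y)=\mathcal A\Pi(Z(y))-b$. Define

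$$\mathcal P(y):=\Pi_{Q^+}(y-\nabla\theta(y)),\qquad F(y):=y-\mathcal P(y).$$

If $F(\bar y)=0$, then $\overline X=\Pi(Z(\bar y))$ solves (1) [7, Section 2]. As a projection onto a convex set, $\overline X$ is a 1-Lipschitz function of $C$.

For $Z=P\operatorname{diag}(\lambda)P^T$ with $P$ orthogonal, let

$$V_Z(H):=P[\Omega\circ(P^THP)]P^T,\qquad \Omega_{ij}:=\frac{\lambda_i^++\lambda_j^+}{|\lambda_i|+|\lambda_j|},$$

where $\circ$ is the entrywise product and $0/0:=1$. The operator $V_Z$ is self-adjoint with spectrum in $[0,1]$, and $V_Z(Z)=\Pi(Z)$. If $Z$ is nonsingular, $V_Z$ is the derivative of $\Pi$ at $Z$ [3, Chapter V]. Since $|\lambda_i|+|\lambda_j|\le2\|Z\|_2$,

$$\|Z\|_2\,\langle H,V_Z(H)\rangle\ge\operatorname{tr}(H\,\Pi(Z)H).\tag{2}$$

The next lemma gives an explicit constant for the strong semismoothness of $\Pi$, a property proved by Sun and Sun [17].

**Lemma 2.1** *If all nonzero eigenvalues of $W\in\mathcal S^n$ have modulus at least $g>0$, then for all $Z\in\mathcal S^n$,*

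$$\|\Pi(W)-V_Z(W)\|\le4\|W-Z\|^2/g .$$

**Proof.** Let $(\nu_l,w_l)$ be orthonormal eigenpairs of $W$, and let $p_i$ be the columns of $P$. Put $c_{il}:=p_i^Tw_l$ and $h_{il}:=p_i^T(W-Z)w_l=(\nu_l-\lambda_i)c_{il}$. The entries of $P^T(\Pi(W)-V_Z(W))P$ are

$$R_{ij}=\sum_l(\nu_l^+-\Omega_{ij}\nu_l)\,c_{il}c_{jl}.$$

By the Cauchy–Schwarz inequality, it suffices to show that $|R_{ij}|\le\frac4g\sum_l|h_{il}h_{jl}|$.

Suppose that $|\lambda_i|,|\lambda_j|<g/2$. The terms with $\nu_l=0$ vanish. In the others, the coefficient has modulus at most $|\nu_l|$, while $|\nu_l-\lambda_i|$ and $|\nu_l-\lambda_j|$ are at least $|\nu_l|/2$. This gives the bound.

Otherwise subtract $\lambda_i^+-\Omega_{ij}\lambda_i$ from every coefficient. The sum is unchanged, because this constant is zero if $i=j$, and $\sum_lc_{il}c_{jl}=0$ if $i\ne j$. The new coefficients are $\chi(\nu_l)$, where $\chi(\nu):=\nu^+-\lambda_i^+-\Omega_{ij}(\nu-\lambda_i)$.

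If $\lambda_i,\lambda_j\ge0$, then $\chi(\nu)=\nu^-$. If $\lambda_i,\lambda_j\le0$, then $\chi(\nu)=\nu^+$. If, say, $\lambda_i>0>\lambda_j$, then $(\lambda_i-\lambda_j)|\chi(\nu)|$ equals $|\lambda_j||\nu-\lambda_i|$ for $\nu\ge0$ and $\lambda_i|\nu-\lambda_j|$ for $\nu\le0$. In each case

$$|\chi(\nu)|\le\frac{|\nu-\lambda_i||\nu-\lambda_j|}{\max\{|\lambda_i|,|\lambda_j|\}}\le\frac2g|\nu-\lambda_i||\nu-\lambda_j|,$$

and the bound follows. □

**Definition 2.2** *Let $0<\mu\le1/2$. Problem (1), with a starting point $y^0$, is $\mu$-regular if the following hold.*

(i) *$A_1,\dots,A_p$ are linearly independent, and some positive definite feasible matrix satisfies all inequalities strictly.*

(ii) *$\mathcal A$ has operator norm at most 1, and $F$ has a zero $\bar y$ with $\|y^0-\bar y\|\le\mu$.*

(iii) *$\mathcal AV_Z\mathcal A^*\succeq\mu I$ whenever $\|Z-Z(\bar y)\|\le2\mu$.*

Condition (i) is the generalized Slater condition of [7]. Condition (iii), applied to $Z(\bar y)-sI$ for small $s>0$, implies constraint nondegeneracy in the form [7, (54)]. Regular problems therefore satisfy all hypotheses of the quadratic convergence theorem of [7].

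**Lemma 2.3** *Suppose that $\|\mathcal A\|\le1$ and that $\mathcal AV_Z\mathcal A^*\succeq\mu I$ whenever $\|Z-Z(y^*)\|\le2\mu$. Then $\mathcal P$ is nonexpansive on $\mathbb R^m$ and $(1-\mu)$-Lipschitz on the ball of radius $\mu$ around $y^*$.*

**Proof.** Fix a segment in $\mathbb R^m$. For all small $s>0$, the matrix $Z(y)+sI$ is nonsingular at all but finitely many of its points. Integrate the derivative $I-\mathcal AV_{Z(y)+sI}\mathcal A^*$ of $y-\mathcal A\Pi(Z(y)+sI)$ along the segment and let $s\to0$. This derivative has norm at most 1, and at most $1-\mu$ in the ball. Finally, $\Pi_{Q^+}$ is nonexpansive. □

For a $\mu$-regular problem and $\|y-\bar y\|\le\mu$, it follows that

$$\mu\|y-\bar y\|\le\|F(y)\|\le2\|y-\bar y\|,\qquad\|F(\mathcal P(y))\|\le(1-\mu)\|F(y)\|.\tag{3}$$

We now recall the smoothing Newton method [7, Algorithm 3.1], with its linear systems solved exactly. Let $\phi(\varepsilon,t):=(t+\sqrt{\varepsilon^2+t^2})/2$. Let $\Phi(\varepsilon,\cdot)$ apply $\phi(\varepsilon,\cdot)$ to the eigenvalues of a matrix, and let $\psi(\varepsilon,\cdot)$ apply it to the last $q$ entries of a vector. For $\varepsilon\ge0$ put

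$$G(\varepsilon,y):=y-\psi\big(\varepsilon,\,y-\mathcal A\Phi(\varepsilon,Z(y))+b\big)+\kappa\varepsilon y,\qquad E:=(\varepsilon,G).$$

The method starts from $(\hat\varepsilon,y^0)$. At $w=(\varepsilon,y)$ it solves

$$E(w)+E'(w)\,\Delta w=(\varepsilon_+,0),\qquad\varepsilon_+:=r\hat\varepsilon\min\{1,\|E(w)\|^2\}.$$

It then moves to $w+\rho^l\Delta w$, where $l\ge0$ is the least integer with

$$\|E(w+\rho^l\Delta w)\|^2\le(1-\sigma_0\rho^l)\|E(w)\|^2 .$$

The parameters satisfy $\kappa,\hat\varepsilon>0$, $r,\rho\in(0,1)$ and $0<\sigma_0<1-r\hat\varepsilon$. All iterates satisfy $\varepsilon_+\le\varepsilon$ [7, Proposition 3.3], so $\varepsilon$ never increases. The experiments in [7] use

$$r=0.2,\qquad\hat\varepsilon=\kappa=0.01,\qquad\rho=0.5,\qquad\sigma_0<10^{-6}.\tag{4}$$

## 3 Solution paths with exponentially many pieces

We begin with a weakly coupled piecewise linear system in which each stage folds the output of the preceding one. Let $\gamma:=1/16$ and $0<a<1$. Let $K_k$ be the symmetric matrix indexed by $0,\dots,2k$ whose only nonzero entries on or above the diagonal are

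$$(K_k)_{i,i+1}=\gamma\quad(0\le i<2k),\qquad(K_k)_{2j-2,2j}=a\gamma^2\quad(1\le j\le k).$$

Its graph is a chain of $k$ triangles, and $\|K_k\|_2\le2\gamma+2\gamma^2<1/7$.

**Lemma 3.1** *Fix $a$ and $c\ne0$. Let $D$ be diagonal with entries in $[0,8]$. There are numbers $f_1,\dots,f_k$ with the following property. For every $\sigma\in\{\pm1\}^k$ there are a number $f_0$ and a vector $v$ such that, with $u_j:=-(K_kv)_{2j-1}$,*

$$((D+K_k)v)_{2j}=f_j\quad(0\le j\le k),$$

$$v_{2j-1}=au_j+c|u_j|,\qquad\sigma_ju_j\ge1\quad(1\le j\le k).$$

*All these numbers have modulus at most $2^{O(k)}$.*

**Proof.** Write $x_j:=v_{2j}$, so that $u_j=-\gamma(x_{j-1}+x_j)$, and define $v_{2j-1}$ by the required formula. The terms linear in $x_{j\pm1}$ cancel, and we obtain

$$((D+K_k)v)_{2j}=d_jx_j+c\gamma(|u_j|+|u_{j+1}|),$$

where $u_0=u_{k+1}:=0$ and $|d_j|\le8$. Put $\Lambda:=3+32/(|c|\gamma^2)$ and $f_j:=2c\gamma\Lambda^{k-j}$ for $j\ge1$. Start from $x_k:=0$ and set, for $j=k,\dots,1$,

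$$u_j:=\sigma_j\Big(2\Lambda^{k-j}-|u_{j+1}|-\frac{d_jx_j}{c\gamma}\Big),\qquad x_{j-1}:=-\frac{u_j}\gamma-x_j .$$

Assume inductively that $|u_{j+1}|\le3\Lambda^{k-j-1}$ and $|x_j|\le4\Lambda^{k-j-1}/\gamma$. The expression in parentheses then lies in $[\Lambda^{k-j},3\Lambda^{k-j}]$. It therefore equals $|u_j|$, so the equation with right side $f_j$ holds and $\sigma_ju_j\ge1$. Also $|x_{j-1}|\le4\Lambda^{k-j}/\gamma$, which completes the induction. The equation for $j=0$ defines $f_0$. □

Only $f_0$ depends on $\sigma$ among the right sides, so it can serve as the parameter of a line. We shall realize this system as the linearization of an LSCM problem. The next lemma controls the linearization error.

**Lemma 3.2** *Suppose that Definition 2.2(i) holds, $\mathcal A\mathcal A^*=I$, and $\|Z_0\|_2\le7/2$. Suppose also that*

$$\operatorname{tr}(H\,\Pi(Z_0)H)\ge\tfrac12\|H\|^2\quad\text{for all }H\text{ in the range of }\mathcal A^*.\tag{5}$$

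*If $\|C-Z_0\|$, $\|y^*\|$ and $\|F(y^*)\|$ are at most $10^{-3}$, then $\mathcal P^j(y^*)$ converges to a zero $\bar y$ of $F$ with $\|\bar y-y^*\|\le16\|F(y^*)\|$. Moreover, (1) with $y^0=0$ is $\frac1{16}$-regular.*

**Proof.** If $\|Z-Z_0\|\le1/4$, then $\|\Pi(Z)-\Pi(Z_0)\|_2\le1/4$ and $\|Z\|_2\le4$. So (2) and (5) give $\mathcal AV_Z\mathcal A^*\succeq I/16$. Now apply Lemma 2.3 and the contraction principle. They give $\|\bar y\|\le0.017$ and $\|Z(\bar y)-Z_0\|\le0.018$, and regularity follows. □

**Theorem 3.3** *Let $k\ge1$, and consider either of two cases.*

(a) *$n\ge8\lceil\sqrt{2k}\rceil+4$. The constraints are $X_{ii}=1$ for all $i$, $X_{ij}=0$ at $k+1$ suitable positions, and $X_{ij}\ge0$ at $k$ suitable positions.*

(b) *$n\ge16k+8$. The constraints are $X_{ii}=1$ for all $i$.*

*Scale the $A_i$ to have norm 1. There are matrices $C_0,C_1,G_1,\dots,G_k\in\mathcal S^n$ with $\|C_1\|=\|G_j\|=1$, a number $\Delta\ge2^{-O(k)}$, and points $t_\sigma\in[-1,1]$ for $\sigma\in\{\pm1\}^k$, with the following properties. The problem with $C=C_0+t_\sigma C_1$ and $y^0=0$ is $\frac1{16}$-regular, $\|C\|_2\le4$, and its solution $X_\sigma$ satisfies*

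$$\langle G_j,X_\sigma\rangle\ge\Delta\ \text{ if }\sigma_j=1,\qquad\langle G_j,X_\sigma\rangle=0\ \text{ if }\sigma_j=-1.\tag{6}$$

*In case (a), the $G_j$ are the matrices of the inequality constraints, so all $2^k$ active sets occur along the line.*

**Proof.** It suffices to treat the least allowed $n$. Appending an identity block to $C$ and $Z_0$, and zeros to $y^*$, preserves the hypotheses of Lemma 3.2.

Let $\delta:=2^{-c_0k}$ for a large absolute constant $c_0$, and let $\Delta:=\delta/10$. We write $\approx$ for equality up to $\delta^22^{O(k)}$, with an implied constant independent of $c_0$. In each case we construct $Z_0$, a matrix $C$ depending affinely on $f_0$, and a vector $y^*$ such that

$$\|C-Z_0\|+\|y^*\|\le\delta2^{O(k)},\qquad F(y^*)\approx0 .$$

For large $c_0$, Lemma 3.2 then gives regularity and $\|\bar y-y^*\|\le\delta/100$. The coefficient of $f_0$ in $C$ will have norm $\Theta(\delta)$, so rescaling $f_0$ gives $\|C_1\|=1$ and $|t_\sigma|\le1$.

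*Case (a).* Take $a=c=1/2$ and $D=I$ in Lemma 3.1, so that $v_{2j-1}=u_j^+$. Put $s:=\lceil\sqrt{2k}\rceil$ and $K:=K_s$.

We first find $K_k$ as a principal submatrix of $K\otimes I+I\otimes K$. The grid $\{0,\dots,s\}^2$ has an induced path with at least $s^2/2\ge k$ edges: traverse rows $0,2,4,\dots$ in alternating directions and join them at their ends. Let $\pi_0,\dots,\pi_k$ be its first vertices. Define points of $\{0,\dots,2s\}^2$ by

$$e_{2j}:=2\pi_j,\qquad e_{2j-1}:=\pi_{j-1}+\pi_j .$$

In the graph of $K\otimes I+I\otimes K$, two points $e_{2i},e_{2j}$ are adjacent exactly when $|i-j|=1$, and the weight is $a\gamma^2$. Among these points, $e_{2j-1}$ is adjacent exactly to $e_{2j-2}$ and $e_{2j}$, with weight $\gamma$. Two points of odd index could be adjacent only if the path used opposite sides of a unit square, which an induced path cannot do. The principal submatrix on $e_0,\dots,e_{2k}$ is therefore $K_k$.

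Put $S:=(I-4K^2)^{1/2}$ and

$$R:=\begin{bmatrix}2K&0&S&0\\0&2K&0&S\\S&0&-2K&0\\0&S&0&-2K\end{bmatrix},\qquad Z_0:=2R .$$

Then $R^2=I$ and $R$ has zero diagonal. Hence $\Pi(Z_0)=I+R$ is a correlation matrix. Since the eigenvalues of $Z_0$ are $\pm2$,

$$V_{Z_0}(H)=\tfrac12H+\tfrac14(RH+HR).$$

Regard each $e_i$ as a position in the $(1,2)$ block of $X$. Require that entry to be zero for even $i$ and nonnegative for odd $i$. Then $\mathcal A\mathcal A^*=I$ and $b=\mathcal A\Pi(Z_0)$. A small perturbation of $I$ verifies Definition 2.2(i).

List the diagonal constraints first and then $e_0,\dots,e_{2k}$. For diagonal $H$, the diagonal and the $(1,2)$ block of $RH+HR$ vanish. If $H$ has only the $(1,2)$ block $Y$ and its transpose, then the $(1,2)$ block of $V_{Z_0}(H)$ is $\frac12(Y+KY+YK)$. Therefore

$$\mathcal AV_{Z_0}\mathcal A^*=\tfrac12\operatorname{diag}(I,\ I+K_k).$$

Since $\operatorname{tr}(H(I+R)H)=2\langle H,V_{Z_0}(H)\rangle$, condition (5) holds.

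Apply Lemma 3.1 to the sign vector $-\sigma$. Let $f\in\mathbb R^{2k+1}$ have $f_j$ in position $2j$ and zeros elsewhere. Set

$$C:=Z_0-\delta\mathcal A^*\big(0,(I+K_k)^{-1}f\big),\qquad y^*:=(0,\delta v).$$

Lemma 2.1, with $Z=Z_0$, $W=Z(y^*)$ and $g=1$, gives

$$\nabla\theta(y^*)\approx\big(0,\tfrac\delta2((I+K_k)v-f)\big).$$

The right side vanishes on the equality constraints. On the $j$th inequality it equals $\delta u_j^-/2$, while the multiplier is $\delta u_j^+$. These are nonnegative and complementary, so $F(y^*)\approx0$.

If $\sigma_j=-1$, then $u_j\ge1$. The optimal multiplier is then positive, and the constraint is active. If $\sigma_j=1$, then $u_j\le-1$. The slack, which is the corresponding entry of $\nabla\theta(\bar y)$, then exceeds $\delta/10$. This proves (6).

*Case (b).* Choose $a$ and $c$ by $a+c=1/(7-2\gamma)$ and $a-c=1/(6-2\gamma)$. Then

$$v=au+c|u|\quad\Longleftrightarrow\quad(6-2\gamma)v+v^+=u.\tag{7}$$

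Split the indices into groups $0,\dots,2k$ of eight each. We build a direct sum $Y_0$ of blocks of order one and two.

- For each $i<j$ with $w:=(K_k)_{ij}\ne0$, take one unused index from group $i$ and one from group $j$. On this pair put the block with eigenvalue $2$ on $(1,1)^T$ and eigenvalue $-2(1+4w)/(1-4w)\in[-10/3,-2]$ on $(1,-1)^T$.
- In an even group, at most four indices are now used. Give each remaining index the block $1$.
- In an odd group, two indices are used. Give one remaining index the block $0$ and the other five the block $6/5$.

A block of order two projects onto the all-ones matrix and has $\Omega_{12}=\frac12-2w$. Adding $\operatorname{diag}(h_1,h_2)$ to it changes the diagonal of its projection by

$$\big((\tfrac12-w)h_1+wh_2,\ \ wh_1+(\tfrac12-w)h_2\big)+O(\|h\|^2).$$

The diagonal of $\Pi(Y_0)$ sums to 8 over every group.

Obtain $Y$ from $Y_0$ by subtracting $\delta f_j$ from one block of order one in group $2j$, for each $j$. Let $y^*$ equal $\delta v_i$ throughout group $i$. Up to $\approx$, the diagonal of $\Pi(Y+\operatorname{diag}(y^*))$ sums over a group to

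$$\begin{cases}8+\delta\big(((D+K_k)v)_{2j}-f_j\big)&\text{in group }2j,\\ 8+\delta\big((6-2\gamma)v_{2j-1}+v_{2j-1}^+-u_j\big)&\text{in group }2j-1.\end{cases}$$

Here $D_{2j,2j}\in[0,8]$ is the number of blocks of order one in the group plus the sum of the numbers $\frac12-w$ of its other blocks; the odd entries of $D$ play no role. Take $f_j$ and $v$ from Lemma 3.1 for this $D$ and for $\sigma$. By (7), both expressions equal 8.

Let $U$ be block diagonal with respect to the groups, each block being an orthogonal Hadamard matrix with entries $\pm8^{-1/2}$. Set $Z_0:=UY_0U^T$ and $C:=UYU^T$. If $y$ is constant on groups, then $\operatorname{diag}(y)$ commutes with $U$, so

$$\Pi(Z(y))=U\,\Pi(Y+\operatorname{diag}(y))\,U^T.$$

The middle factor is diagonal within each group, because every block of order two joins different groups. Each diagonal entry of $\Pi(Z(y))$ is thus the average of the diagonal of the middle factor over the group.

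The same averaging shows that $\Pi(Z_0)$ has unit diagonal, which gives (5). It also gives $F(y^*)\approx0$. Finally, $\mathcal P$ preserves constancy on groups, so $\bar y$ is constant on groups.

Let $G_j:=zz^T$, where $z$ is the column of $U$ indexed by the zero block of group $2j-1$. Then $\langle G_j,X_\sigma\rangle$ is the positive part of the value of $\bar y$ on that group. This value is within $\delta/100$ of $\delta v_{2j-1}$, and $\sigma_jv_{2j-1}\ge1/7$. This proves (6). □

## 4 A lower bound for general methods

Call a real function of several variables *$N$-simple* if its graph can be described, with at most two existentially quantified real variables, by a Boolean combination of sign conditions on at most $N$ polynomials of degree at most $N$. The coefficients may be arbitrary real numbers.

**Definition 4.1** *A method of size $N\ge2$ with $T\ge1$ rounds has states $x^j\in\mathbb R^N$ with $x^0=0$ and*

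$$x^{j+1}=\Psi_j(C,x^j)+\xi^j,\qquad\|\xi^j\|_\infty\le2^{-N}.$$

*Each component of $\Psi_j$ is $N$-simple with values in $[-2^N,2^N]$. The choice of $\Psi_j$ may depend in any way on $\mathcal A$, $b$, $y^0$ and the signs of the entries of $x^0,\dots,x^j$. The output $X$ occupies fixed entries of $x^T$. The method attains accuracy $\eta$ on a problem if $\|X-\overline X\|\le\eta$ for all admissible errors $\xi^j$.*

When $N$ is a large enough polynomial in the dimensions, one round can multiply matrices, solve a linear system by Cramer's rule, take square roots, or make many comparisons.

One round can also compute a spectral decomposition of $Z$. The position and multiplicity of an eigenvalue $\lambda$ are determined by the signs at $\lambda$ of the derivatives of the characteristic polynomial. Given the multiplicity, the eigenprojector is a rational function of $(Z,\lambda)$. Apply Gram–Schmidt to its columns, skipping dependent ones. The projector onto the span of the first $i$ columns is rational once their rank is known, and this rank is determined by the coefficients of a characteristic polynomial. So each entry of each eigenvector is $n^{O(1)}$-simple, with $\lambda$ as the quantified variable.

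Thus a projected gradient step, a quasi-Newton update, or the computation of a Newton direction takes $O(1)$ rounds.

The next lemma is a form of Yomdin's parametrization theorem [19, Theorem 4.1]. We prove it because we need polynomial dependence on the degree. We use two classical results.

- *Cylindrical algebraic decomposition* [2, Chapter 11]. A subset of $\mathbb R^4$ defined by $s$ polynomials of degree at most $s$ has an adapted cylindrical decomposition with $s^{O(1)}$ cells, defined by $s^{O(1)}$ polynomials of degree $s^{O(1)}$.
- *Schottky's theorem* [5, Chapter XII]. If $g$ is holomorphic on the unit disc, omits $0$ and $1$, and $|g(0)|\le1$, then $|g|$ is bounded by an absolute constant on $|t|\le1/2$.

**Lemma 4.2** *There is an absolute integer constant $c_1$ such that the following holds with $M:=2N+c_1$. Let the points of $\Theta\subset[-1,1]$ be at least $2^{-N}$ apart. Let $f$ be $N$-simple with $|f|\le2^N$, and let $x(t)$ be a polynomial curve of degree at most $M$. Then $[-1,1]$ splits into $N^{O(1)}$ intervals, on each of which some polynomial of degree at most $M$ is within $2^{-N}$ of $f(x(t))$ at the points of $\Theta$.*

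**Proof.** The graph of $h(t):=f(x(t))$ is the projection of a subset of $\mathbb R^4$ defined by $N$ polynomials of degree at most $NM$. By cylindrical decomposition, $h$ has at most $N^{O(1)}$ discontinuities, and $Q(t,h(t))=0$ for some nonzero squarefree polynomial $Q(t,z)$ of degree $N^{O(1)}$.

Choose $z_1\in[-2^{N+1},-2^N]$ and $z_2\in[2^N,2^{N+1}]$ such that neither $Q(\cdot,z_i)$ vanishes identically. Let $\Sigma\subset\mathbb C$ consist of the discontinuities of $h$, the zeros of the $Q(\cdot,z_i)$, and the zeros of the leading coefficient and discriminant of $Q$ with respect to $z$. Then $|\Sigma|\le N^{O(1)}$.

Call an interval with center $t_0$ and radius $w$ *good* if the disc $|t-t_0|<4w$ misses $\Sigma$. On this disc the roots of $Q(t,\cdot)$ are distinct holomorphic functions. By continuity, $h$ agrees on the real diameter with one of them, which we again call $h$. It omits $z_1$ and $z_2$. Schottky's theorem, applied to $(h-z_1)/(z_2-z_1)$, gives $|h|\le2^{N+c_1}$ on $|t-t_0|\le2w$ with $c_1$ absolute. By Cauchy's estimates, the Taylor polynomial of degree $M$ at $t_0$ has error at most $2^{N+c_1-M}=2^{-N}$ on the interval.

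Bisect $[-1,1]$ until each interval is good or shorter than $2^{-N}$. On each of the $O(N)$ levels, a point of $\Sigma$ spoils at most four intervals. So $N^{O(1)}$ intervals result. A short interval contains at most one point of $\Theta$, and there a constant polynomial suffices. □

**Proposition 4.3** *Take either family of Theorem 3.3 and $N\ge\max\{k,\log(1/\Delta)\}$. A method of size $N$ with $T$ rounds attains accuracy $\Delta/3$ on at most $N^{O(T)}$ of the $2^k$ problems.*

**Proof.** Let $\Theta:=\{t_\sigma\}$. The solution is 1-Lipschitz in $C$, so (6) shows that these points are at least $\Delta\ge2^{-N}$ apart.

We choose the errors so that, after $j$ rounds, $\Theta$ splits into $N^{O(j)}$ classes with two properties. On each class, the signs of $x^0,\dots,x^{j-1}$ are constant, and $x^j$ agrees with a polynomial curve in $t$ of degree at most $M$. This is trivial for $j=0$.

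Given a class, split it according to the signs of $x^j$. This makes at most $2NM+1$ parts, and $\Psi_j$ is fixed on each. Apply Lemma 4.2 to each of its $N$ components, with the curve $(C_0+tC_1,x^j(t))$. The common refinement of the $N$ partitions has $N^{O(1)}$ intervals, since their numbers of endpoints add. On each interval, choose $\xi^j$ to replace the components by their approximating polynomials. This completes the induction.

On a final class, the $k$ functions $\langle G_i,X\rangle-\Delta/2$ are polynomials in $t$ of degree at most $M$. They take at most $2kM+1$ sign vectors. By (6), an output within $\Delta/3$ of $X_\sigma$ has sign vector $\sigma$. Multiplying by the number of classes proves the claim. □

**Theorem 4.4** *There is an absolute constant $c>0$ with the following property. Let $0\le q\le n^2$ and $N\ge L\ge1$. Suppose that a method of size $N$ with $T$ rounds attains accuracy $2^{-L}$ on all $\frac1{16}$-regular problems of order $n$ with $\|C\|_2\le4$, $y^0=0$, unit diagonal, some entries fixed at zero, and at most $q$ entries required to be nonnegative. Then*

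$$T\ge c\,\frac{\min\{n+q,\ L\}}{\log N}.$$

*For $q=0$, it suffices to assume this accuracy on the nearest correlation matrix problems in the class.*

**Proof.** Since $T\ge1$, we may assume that $\min\{n+q,L\}$ is large. Let $k:=\lfloor c'\min\{n+q,L\}\rfloor$ for a small absolute constant $c'$. If $q\ge n$, use case (a) of Theorem 3.3, which applies because $k\le2c'q\le2c'n^2$. Otherwise use case (b). In both cases $2^{-L}\le\Delta/3$. Proposition 4.3 gives $2^k\le N^{O(T)}$. □

**Remark 4.5** The divisor $\log N$ cannot be removed in this model. For $N\ge2(n^4+L)$, one round can compare each entry of $C$ with about $\sqrt N$ thresholds. After $O(1+L/\log N)$ rounds the signs locate $C$ closely enough for the answer to be read from a table. So when $L\le n+q$, no algebraic method improves on reading the digits of the input by more than a constant factor in rounds.

## 5 A safeguarded Newton method

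We now show that $n+q$ is also the right parameter from above. The method combines Newton and projected gradient steps, as in forward–backward Newton methods [14]. Its analysis proceeds one scale at a time, in the spirit of Vavasis and Ye [18].

**Algorithm 5.1**

**Step 0.** *Starting from $y^0$, repeat $y:=\mathcal P(y)$ until $\|F(y)\|\le\mu^2/8$.*

**Step 1.** *Put $Z:=Z(y)$ and $z:=y-\nabla\theta(y)$. Let $D$ be diagonal, with $D_{ii}=1$ if $i\le p$ or $z_i\ge0$, and $D_{ii}=0$ otherwise. Compute*

$$J:=I-D(I-\mathcal AV_Z\mathcal A^*),\qquad\hat y:=y-J^{-1}F(y).$$

**Step 2.** *Replace $y$ by whichever of $\hat y$ and $\mathcal P(y)$ has the smaller value of $\|F\|$, and go to Step 1.*

**Theorem 5.2** *Fix $\mu$, and let $L\ge1$. On every $\mu$-regular problem, Algorithm 5.1 achieves $\|y-\bar y\|\le2^{-L}$ and $\|\Pi(Z(y))-\overline X\|\le2^{-L}$ after*

$$O\big(d\log(1+L/d)\big),\qquad d=n+q,$$

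*iterations, where the constant depends only on $\mu$. If $\|C\|,\|b\|,\|y^0\|\le2^{n+L}$, the same bound holds for the number of rounds of an implementation of size $(n+L)^{O(1)}$ in the sense of Definition 4.1.*

**Proof.** Constants may depend on $\mu$. Put $R_*:=\mu^22^{-L-2}$. To cover both statements, we allow errors of size $\eta$ in $Z$, $z$, the two candidates and their residual norms. Here $\eta$ is a small constant multiple of $R_*$, and $V_Z$ and $D$ are formed from the perturbed $Z$ and $z$.

Write $R:=\|F(y)\|$, and let $R_+$ be the next residual. Step 0 takes $O(1)$ iterations by (3). Suppose that $\|y-\bar y\|\le\mu$ and $R\le\mu^2/4$. Regularity gives $\|J^{-1}\|_2\le1/\mu$, so both candidates are within $2R/\mu+O(\eta)\le\mu$ of $\bar y$. Hence

$$R_+\le(1-\mu)R+O(\eta).\tag{8}$$

Both suppositions therefore persist. Moreover, $R_+\le(1-\mu/2)R$ while $R\ge R_*$, and the residual stays at most $R_*$ once it gets there. By (3), this gives the required accuracy in $O(L)$ iterations. The bound follows for $L\le d$, so assume that $L>d$.

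Put $\overline Z:=Z(\bar y)$ and $\bar z:=\bar y-\nabla\theta(\bar y)$. The identities $V_Z(Z)=\Pi(Z)$ and $Dz=\Pi_{Q^+}(z)$ give

$$J(\hat y-\bar y)=D\mathcal A\big(\Pi(\overline Z)-V_Z(\overline Z)\big)-\big(\Pi_{Q^+}(\bar z)-D\bar z\big)+O(\eta).\tag{9}$$

List the moduli of the $n$ eigenvalues of $\overline Z$ and of the last $q$ entries of $\bar z$ together as $s_1\ge\dots\ge s_d$. Put $\tau_i:=(\sum_{j>i}s_j^2)^{1/2}$ for $0\le i\le d$, and $s_0=\tau_{-1}:=\infty$.

Fix $i$ with $s_i>0$, and replace the eigenvalues and entries ranked after $i$ by zero. This moves $\overline Z$ and $\bar z$ by at most $\tau_i$, so it changes each of the two differences in (9) by at most $2\tau_i$. Apply Lemma 2.1 with $g=s_i$ to the modified matrix, and to the diagonal matrix of the last $q$ modified entries. (For $i=0$ both are zero.) Since $\|Z-\overline Z\|$ and $\|z-\bar z\|$ are $O(R+\eta)$, we obtain

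$$R_+=O\big(R^2/s_i+\tau_i+\eta\big)\qquad\text{whenever }R\ge\max\{\tau_i,R_*\}.\tag{10}$$

The points $\tau_i$ cut $[R_*,1]$ into at most $d+1$ intervals $[\alpha,\beta]$, each satisfying $\tau_i\le\alpha<\beta\le\tau_{i-1}$ for some $i$. Let $\ell:=\log(\beta/\alpha)$. We claim that $R$ spends $O(1+\log(1+\ell))$ iterations in such an interval.

If $\beta\le2\alpha$, this follows from (8). Otherwise $\tau_i\le\tau_{i-1}/2$, so $s_i\ge\beta/2$. Then (10) gives $R_+\le c(R^2/\beta+\alpha)$ for a constant $c\ge1$. After $O(1)$ iterations, $2cR/\beta\le1/2$. While $R^2\ge\alpha\beta$, we have

$$2cR_+/\beta\le(2cR/\beta)^2 .$$

So $R^2<\alpha\beta$ after $O(\log(1+\ell))$ further iterations. One more gives $R\le2c\alpha$, and $O(1)$ more leave the interval. This proves the claim.

The numbers $\ell$ sum to $L+O(1)$. By concavity of the logarithm, the total number of iterations is $O(d\log(1+L/d))$.

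It remains to consider the implementation, in which each iteration takes $O(1)$ rounds. A rounded spectral decomposition consists of eigenvalues $\tilde\lambda$ and a matrix within $2^{-N}$, entrywise, of an exact eigenvector matrix $P$. Take $P\operatorname{diag}(\tilde\lambda)P^T$ as the perturbed $Z$, so that its matrix $\Omega$ is the one computed from $\tilde\lambda$. Apart from the choices of $D$ and of the candidate, which were covered above, the remaining operations have Lipschitz constants $2^{O(n+L)}$. Also $m\le n^2$ by regularity. A size $N=(n+L)^{O(1)}$ therefore keeps all errors below $\eta$. □

## 6 Lower bounds for the smoothing Newton method

In this section the arithmetic is exact. We first transfer the bound of Section 4.

**Theorem 6.1** *Fix any admissible parameters of the smoothing Newton method, and solve its linear systems exactly. There are $c_2,c_3>0$ such that the following holds for all large $k$. Take either family of Theorem 3.3, with the least allowed $n$. On all but at most $2^{k/2}$ of its $2^k$ problems, the method needs more than $c_2k/\log k$ iterations to reach $\|E\|\le2^{-c_3k}$. This is $\Omega(n^2/\log n)$ in case (a) and $\Omega(n/\log n)$ in case (b).*

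**Proof.** Here $n,m=O(k)$ and $\mu=1/16$. We first show that a small residual implies accuracy. Let $e:=\|y-\bar y\|$. By Lemma 2.3, $F$ is monotone everywhere and $\mu$-strongly monotone within distance $\mu$ of $\bar y$. Hence $\langle F(y),y-\bar y\rangle\ge\mu e\min\{e,\mu\}$. Since $|\phi(\varepsilon,t)-t^+|\le\varepsilon/2$, it follows that

$$\mu\min\{e,\mu\}\le\|F(y)+\kappa\varepsilon y\|+\kappa\varepsilon\|\bar y\|=O(\sqrt k)\,\|E(\varepsilon,y)\|.$$

Choose $c_3$ so that $\|E\|\le2^{-c_3k}$ implies $e\le\Delta/6$.

Consider an iterate $w=(\varepsilon,y)$ at which this tolerance has not yet been met. Then $\varepsilon\ge\varepsilon_+\ge2^{-O(k)}$. The map $y\mapsto G(\varepsilon,y)-(1+\kappa\varepsilon)y$ is nonexpansive, so

$$\|G_y'(\varepsilon,y)^{-1}\|_2\le1/(\kappa\varepsilon),\qquad\kappa\varepsilon\|y\|\le\|G(\varepsilon,y)\|+\|G(\varepsilon,0)\|.$$

As $\|E\|$ decreases along the run, $\|y\|\le2^{O(k)}$. The formula $\Phi(\varepsilon,Z)=\frac12(Z+(\varepsilon^2I+Z^2)^{1/2})$ bounds the first two derivatives of $E$ by $2^{O(k)}$ wherever $\varepsilon$, $1/\varepsilon$ and $\|y\|$ are $2^{O(k)}$. So $\Delta w$ has norm $2^{O(k)}$, and it is a $2^{O(k)}$-Lipschitz function of $w$ within distance $\varepsilon/2$ of the iterate. Also, for $\alpha\le1/2$,

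$$\|E(w+\alpha\Delta w)\|\le\big(1-\alpha(1-r\hat\varepsilon)\big)\|E(w)\|+\alpha^22^{O(k)}.$$

The line search therefore stops with $l=O(k)$.

Fix $1\le T\le k$. Runs that meet the tolerance within $T$ iterations can use only $k^{O(T)}$ different sequences of exponents $l$. For each sequence, consider the procedure that takes Newton steps with these prescribed lengths and then outputs $\Pi(Z(y))$. With values clipped to $[-2^N,2^N]$, and undefined values set to zero, it is a method of size $N=k^{O(1)}$ with $O(T)$ rounds.

After the spectral decomposition $Z(y)=P\operatorname{diag}(\lambda)P^T$, a step is computed from $(\varepsilon,y,P,\lambda)$ by formulas that are $2^{O(k)}$-Lipschitz near the iterates above. In particular, the divided differences that define $\Phi'$ are

$$\frac12+\frac{\lambda_i+\lambda_j}{2\big(\sqrt{\varepsilon^2+\lambda_i^2}+\sqrt{\varepsilon^2+\lambda_j^2}\big)}.$$

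The exact result does not depend on the choice of $P$. Rounding thus changes one step by at most $2^{O(k)-N}$. On a problem whose exact run uses the prescribed sequence, it changes the output by at most $2^{O(kT)-N}$. This is below $\Delta/6$ if $N\ge k^3$ and $k$ is large.

The procedure therefore attains accuracy $\Delta/3$ on every such problem. By Proposition 4.3 there are $k^{O(T)}$ such problems for each sequence, and hence $k^{O(T)}$ in all. For $T\le c_2k/\log k$ with $c_2$ small, this is at most $2^{k/2}$. □

The second obstruction comes from the curvature of the semidefinite cone. Each pair of small eigenvalues can force the fast local convergence to begin again.

**Theorem 6.2** *Let $n$ be large and $n^2\le L\le2^{n/20}$. There is a $\frac1{16}$-regular problem of order $n$ with $m=p=1$ on which the smoothing Newton method, with the parameters (4), needs $\Omega(n\log L)$ iterations before any of $\|E\|$, $|y-\bar y|$ and $\|\Pi(Z(y))-\overline X\|$ is at most $2^{-L}$. Algorithm 5.1 needs $\Theta(n\log L)$ iterations to reach accuracy $2^{-L}$ on the same problem.*

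**Proof.** Put $k:=\lfloor(n-4)/2\rfloor$, $\ell:=(L-2)/k$ and $\omega_i:=2^{-i\ell}$. With

$$B_0:=\begin{bmatrix}1&0\\0&-1\end{bmatrix},\qquad B_1:=\begin{bmatrix}-1/2&1\\1&-1/2\end{bmatrix},$$

define

$$A_1:=\frac{B_0}{\sqrt8}\oplus\frac{B_0}{\sqrt8}\oplus\bigoplus_{i=1}^k\frac{B_0}{2\sqrt k},\qquad C:=I_2\oplus(-I_2)\oplus\bigoplus_{i=1}^k\frac{\omega_iB_1}{2\sqrt k}.$$

Let $b:=0$ and $y^0:=1/16$. If $n$ is odd, append a block $0$ to $A_1$ and a block $1$ to $C$.

If $H$ is symmetric of order two with eigenvalues $\pm\nu$, then the traceless part of $\Phi(\varepsilon,cI+H)$ is

$$\Big(\frac12+\frac c{\sqrt{\varepsilon^2+(c+\nu)^2}+\sqrt{\varepsilon^2+(c-\nu)^2}}\Big)H .$$

The nonlinear contributions of the first two blocks cancel. Summing over the blocks gives $G(\varepsilon,y)=y\,\Gamma(\varepsilon,y)$, where

$$\Gamma=\frac12+\kappa\varepsilon-\frac1{4k}\sum_{i=1}^k\frac{\omega_i}{S_i},\qquad S_i:=\sum_\pm\sqrt{4k\varepsilon^2+(\nu_i\pm\omega_i/2)^2},\qquad\nu_i:=\sqrt{y^2+\omega_i^2}.$$

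Since $S_i\ge2\omega_i$, we have $3/8\le\Gamma\le1/2+\kappa\varepsilon$. In particular $\bar y=0$. Also $\|A_1\|=1$ and $I$ is feasible. For $\|Z-C\|\le1/8$, inequality (2) gives $\langle A_1,V_Z(A_1)\rangle\ge(\frac14-\frac18)/\frac98=\frac19$. So the problem is $\frac1{16}$-regular.

Each of the three error measures is at least $3|y|/8$. It therefore suffices to count the iterates with $y>\omega_k=4\cdot2^{-L}$.

*The Newton step.* For $y>0$, both partial derivatives $\Gamma_y$ and $\Gamma_\varepsilon$ are nonnegative, and $\Gamma_y>0$. A full step leads to $(\varepsilon_+,y_+)$, where $\varepsilon_+=0.002\|E\|^2\le\varepsilon$ and

$$y_+=y\,\frac{y\Gamma_y+(\varepsilon-\varepsilon_+)\Gamma_\varepsilon}{\Gamma+y\Gamma_y}.\tag{11}$$

The function $S_i$ is homogeneous of degree one in $(\varepsilon,y,\omega_i)$ and nondecreasing in $\omega_i$. By Euler's identity, $y\,\partial_yS_i+\varepsilon\,\partial_\varepsilon S_i\le S_i$. Hence $y\Gamma_y+\varepsilon\Gamma_\varepsilon\le1/8+\kappa\varepsilon$.

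As $\kappa\varepsilon\le10^{-4}$, we get $0<y_+\le0.34y$ and $G(\varepsilon_+,y_+)\le0.46\,G(\varepsilon,y)$. The full step thus at least halves $\|E\|$, and it is always accepted.

For a lower bound on $y_+$, put $W_i:=(4k\varepsilon^2+\nu_i^2)^{1/2}$. Each square root in $S_i$ is at most $\frac32W_i$. It follows that

$$S_i\le3W_i,\qquad\partial_yS_i\ge y/W_i,\qquad\partial_\varepsilon S_i\ge4k\varepsilon/W_i .$$

Let $R:=\max\{\varepsilon,y\}$. If $\varepsilon>y$, then $\varepsilon_+\le\varepsilon^2\le\varepsilon/2$. So in all cases $y^2+4k\varepsilon(\varepsilon-\varepsilon_+)\ge R^2$. Also $W_i^2\le6k\max\{R,\omega_i\}^2$, and the denominator in (11) is at most 1. Keeping only the $i$th term of the numerator, we find

$$y_+\ge2^{-h}\,y\,\frac{\omega_iR^2}{\max\{R,\omega_i\}^3}\quad(1\le i\le k),\qquad h:=\log(600k^3).\tag{12}$$

*Counting the steps.* Put $u:=\log(1/y)$, which increases along the run and is initially below $\ell$. Consider the steps that start with $u<k\ell$. Choosing $i$ in (12) with $\omega_i\le R\le2^\ell\omega_i$ gives

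$$u_+\le u+h+\ell\le u+2\ell .$$

Call such a step *exceptional* if $\varepsilon>y$. Then $\varepsilon>2^{-L}$ and $\varepsilon_+\le\varepsilon^2$. Since $\varepsilon$ never increases, at most $1+\log L$ steps are exceptional. In every other step $R=y$, and (12) becomes

$$u_+-i\ell\le h+3(u-i\ell)^+ .\tag{13}$$

For $1\le i<k$, consider the steps whose interval $(u,u_+)$ meets the window $(i\ell,(i+1)\ell)$. During these steps $(u-i\ell)^+$ grows from $0$ to at least $\ell$. If none is exceptional, (13) shows that there are at least $\log_3(\ell/h)$ of them. Each step meets at most three windows. The total number of steps is therefore at least

$$\tfrac13\big(k-1-3(1+\log L)\big)\log_3(\ell/h).$$

The assumptions on $L$ give $\log L\le n/20$, $\ell\ge\sqrt L$ and $h=O(\log L)$. So this number is $\Omega(n\log L)$.

*Algorithm 5.1.* Step 0 reduces $y$ by a bounded factor. The matrices $Z(y)$ along the run are nonsingular, so $\hat y$ is given by (11) with $\varepsilon=\varepsilon_+=0$. Since $\mathcal P(y)\ge y/2>\hat y>0$ and $F$ is increasing, $\hat y$ is always chosen. The count above applies, with no exceptional steps. Theorem 5.2 gives the matching upper bound. □

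The linear system for the step in $y$ is scalar in this example, so no choice of Krylov solver or preconditioner can remove the effect.

## 7 Conclusions

On regular LSCM problems, and for methods of polynomial size in the sense of Definition 4.1, the worst-case number of rounds needed for accuracy $2^{-L}$ is $\min\{n+q,L\}$ up to logarithmic factors. For the first $n+q$ digits, no such method beats the projected gradient method by more than a logarithmic factor. Beyond that point, a safeguarded Newton method gains further digits at a cost logarithmic in $L$. The number of inequalities enters this threshold and the number of equalities does not, which gives a precise form to the difficulty identified in [7].

These are worst-case statements at high accuracy, and they are consistent with the small iteration counts that [7] reports at tolerance $10^{-6}$. Theorem 4.4 also relies on the freedom to choose the rounding errors. We do not know whether it remains true for all methods that combine exact arithmetic, exact spectral decompositions and exact comparisons.
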